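# Data transformation: Twenty fixed steps approximate every continuous function on [0,1]

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how the length of a description in Phan and Witten's function discovery language depends on the accuracy required: it need not grow at all. We exhibit one sequence of twenty transformations that, with a quadratic matching pattern, describes a real-analytic function within any given distance of any given continuous function on $[0,1]$. A sequence of twenty-five does the same with a constant pattern. Only numerical parameters depend on the target, and they are treated as exact real numbers. The construction relies on splitting the data into segments, and we prove that this is unavoidable. With constant or quadratic patterns, descriptions of bounded length and with a bounded number of segments give a nowhere dense set of functions.

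Keywords: Function discovery, data transformation, universal formula

## 1 Introduction

Discovery by data transformation seeks a sequence of simple operations that converts the examples of an unknown function into examples of a recognizable pattern. The method originated in Wong's system FFD [11] and was developed by Phan and Witten in the system LINUS [8, 9]. Their language $\mathcal L$ expresses every rational function [9, Proposition 2]. By Weierstrass's theorem it therefore approximates every continuous function on $[0,1]$, using descriptions that grow with the degree of the approximating polynomial.

LINUS counts a description as correct if it matches the examples to within a tolerance, and it tests this by requesting further examples. If fitting an arbitrary function required a long description, a short description that survived every such test would be evidence about the function's form.

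This paper shows that a long description is never required. Its contributions are: (1) A fixed sequence of twenty transformations whose descriptions, with quadratic patterns, are uniformly dense in the continuous functions on $[0,1]$; (2) A lower bound showing that, with constant or quadratic patterns, no sequence has this property unless the data may be split into unboundedly many segments; and (3) A proof that, with these patterns, the shortest description meeting a tolerance is inexact at every tolerance for almost every polynomial of degree at least 46. These results concern which descriptions exist. We do not claim that the search in LINUS would find them.

Section 2 defines descriptions and segments and reviews earlier universal formulas. Section 3 constructs the approximating functions, Section 4 states the results, and Section 5 summarizes them. Proofs are in the Appendix.

## 2 Description language and data splitting

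| Name | Transformation |
|---|---|
| Function inverse | $Inv:\ (x,y)\mapsto(y,x)$ |
| Reciprocal | $R:\ (x,y)\mapsto(x,1/y)$ |
| Logarithm | $L:\ (x,y)\mapsto(x,\ln\lvert y\rvert)$ |
| Differentiation | $D:\ (x,y)\mapsto(x,dy/dx)$ |
| Factoring | $F_{(c,y_c)}:\ (x,y)\mapsto(x,(y-y_c)/(x-c))$ |

Table 1: The transformations of [9]

### 2.1 The description language

A *description of length $k$* is a pair $(T_k\circ\cdots\circ T_1,\,P)$, where each $T_i$ is taken from Table 1. Throughout, $P$ is either a constant pattern $v+c$ or a quadratic pattern
$$v^2+c_1uv+c_2v+c_3u^2+c_4u+c_5 .$$
We exclude the rational patterns of [9], since a pattern of unbounded degree would make length meaningless.

As in [9], $L$ acts as $\ln y$ or $\ln(-y)$ according to the sign of the data, and the subscript of $F$ is a point on the graph being transformed. Our construction obeys this rule for $F$. Our lower bounds hold for arbitrary subscripts.

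#### A formal interpretation

Let $f$ be real-analytic on an open interval containing $[0,1]$. Put $(x_0,y_0)=(x,f(x))$ and $(x_i,y_i)=T_i(x_{i-1},y_{i-1})$, and regard all of these as functions of $x$. Removable singularities are filled in by continuity.

**Definition 1** An open interval $J\subset[0,1]$ is a *segment* for the description if, at every point of $J$:

1. All $x_i$ and $y_i$ are real-analytic, and $dx_i/dx\ne0$;
2. The values to which $R$ and $L$ are applied are non-zero; and
3. $P=0$ and $\partial P/\partial v\ne0$ at $(x_k,y_k)$.

The description *describes $f$ with $s$ segments* if $s$ disjoint segments cover all but finitely many points of $[0,1]$.

Cutting the data before $Inv$ and $L$ is the data splitting of [9, Section 3.3]. Definition 1 also cuts at the other singular points of the computation.

Following [9], each $D$ retains an initial value. We take all of these at one point $x^*$ of a segment, where we also record the signs for $L$ and the branch of the pattern. Every step can then be inverted uniquely near $x^*$. Since $f$ is analytic, these data determine it on all of $[0,1]$. In particular, splitting gives no freedom to join unrelated solutions together.

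#### Example of a function description

The sequence $R\circ D\circ Inv$ sends $(x,y)$ to $(y,dy/dx)$. With the pattern $v^2+n^2\pi^2(u^2-1)$, it describes $\cos n\pi x$ with $n$ segments, one between each pair of consecutive extrema.

### 2.2 Relation to other universal formulas

Rubel [10] found an algebraic differential equation whose smooth solutions approximate every continuous function. Those solutions are glued together from pieces. The closest precedent for our result is Boshernitzan's analytic family [1]
$$y(x)=\int_0^{x+a}\frac{bd}{1+d^2-\cos bt}\,\cos(e^t)\,dt+c,$$
which is dense in the continuous functions on a compact interval. Later examples include elementary formulas of bounded depth [7], a fixed polynomial differential system [2], and fixed-size neural networks [12]. Yarotsky [13] studies what such formulas have in common.

We borrow three ideas from this work. The first is Boshernitzan's integration of a train of narrow pulses with adjustable weights. The second is the use of Kronecker's theorem to set many values with one parameter, as in [12]. The third is the use of Khovanskii's zero bound [5] to rule out universality, also as in [12].

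The earlier constructions freely multiply and compose functions that were computed separately. Table 1 has no rule for either operation. The new ingredient here is a way to produce pulses with arbitrary weights from a single chain of transformations.

## 3 The construction

### 3.1 The construction problem

A universal formula of Boshernitzan's kind needs two oscillations, one to time the pulses and one to supply their weights. A description holds only two quantities at a time, and one of them is initially $x$. There is no obvious place for the second oscillation.

We store it in the *speed* of the first. A periodic function $A(x)$ rests near a small value $\alpha$ and makes brief excursions to $2$ and back. The time it spends near a level $a$ carries the factor $e^{W(a)}$, where $W$ oscillates rapidly. All excursions are identical. However, the factoring and logarithm rules let us form an integrand that is large only when $A(x)$ is close to $x$. An excursion at time $p$ therefore produces a pulse whose weight is governed by $W(p)$, so different excursions read different values of $W$.

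### 3.2 The family of functions

The parameters are positive integers $N$ and $j$, and real numbers $\kappa>0$, $\lambda\ge1$, $K$ and $b$. Fix the transcendental number $\tau=1/e$, and define the pulse times
$$p_n=(n-\tau)/N\qquad(n\in\mathbb Z).$$
Let $\alpha=2^{-m}$ be the largest power of two below $p_1$, and let $\omega=j\pi/\ln2$. Put
$$q(a)=(a-\alpha)(a-2),\qquad h(a)=-\frac{a^3}{q(a)},\qquad S(a)=\kappa\omega a^2\sin(\omega\ln a).$$
The function $h$ is positive on $(\alpha,2)$. By the choice of $\omega$ we have $S(\alpha)=S(2)=0$, so
$$W(a)=\kappa h(1)+\int_1^a\frac{S(t)}{q(t)}\,dt$$
is analytic on $(0,\infty)$. It does not depend on $\lambda$.

Next let $a(\theta)=\alpha+(1-\alpha/2)(1+\cos\theta)$. This ranges over $[\alpha,2]$ and satisfies $\lvert a'(\theta)\rvert=\sqrt{-q(a(\theta))}$. Define
$$Z=\int_0^{2\pi}e^{-\lambda a(\vartheta)+W(a(\vartheta))}\,d\vartheta,\qquad
X(\theta)=p_0+\frac1{NZ}\int_0^\theta e^{-\lambda a(\vartheta)+W(a(\vartheta))}\,d\vartheta .$$
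Then $X$ is an increasing analytic diffeomorphism of $\mathbb R$, with $X(2\pi n)=p_n$ and $X(2\pi n\pm\pi)=p_n\pm\frac1{2N}$. Hence
$$A(x)=a(X^{-1}(x))$$
is analytic on $\mathbb R$, has period $1/N$, and has range $[\alpha,2]$.

Finally, put $d=\ln(NZ\sqrt\lambda)$ and
$$\varphi(t)=t\exp\!\Big(d+2\lambda t-\frac{\lambda t^2}{A(t)}\Big),\qquad
f(x)=b-Kx+\int_0^x\varphi(t)\,dt. \tag{1}$$
The function $f$ is analytic on all of $\mathbb R$.

### 3.3 The transformation sequence

Let $\mathcal U$ consist of the following twenty transformations, listed in order of application:
$$D,\ F,\ L,\ F,\ F,\ R,\ Inv,\ D,\ L,\ D,\ R,\ F,\ F,\ R,\ D,\ D,\ Inv,\ L,\ D,\ R.$$
The first six recover $A$ from $f$, up to a constant factor. The next ten recover a sinusoid in $\ln a$ from the speed of $A$. The last four turn that sinusoid into an ellipse.

Let $\mathcal U'$ be the sequence of twenty-five transformations obtained by replacing the final $R$ with $L,\ D,\ F,\ R,\ D,\ D$.

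## 4 Analysis of approximation capability

### 4.1 Expressiveness up to a tolerance

Three propositions give the properties of the construction. The first places the whole family in $\mathcal L$.

**Proposition 1** *Every function (1) is described, with finitely many segments, by $\mathcal U$ with a quadratic pattern and by $\mathcal U'$ with the pattern $v+2$. Each subscript of $F$ is a point of the transformed data.*

The second shows that $W$ can store any list of numbers, and the third shows that the pulses read them back.

**Proposition 2** *Given $N$, real numbers $w_1,\dots,w_N$ and $\eta>0$, there are $\kappa$ and $j$ such that $\lvert W(p_n)-w_n\rvert<\eta$ for $1\le n\le N$.*

**Proposition 3** *Fix $N$, $\kappa$ and $j$. For $1\le n\le N$,*
$$\lim_{\lambda\to\infty}\int_{(n-1)/N}^{n/N}\varphi(t)\,dt=2\sqrt{\pi h(p_n)}\;e^{W(p_n)}.$$

Together they give the main result.

**Proposition 4** *For every continuous $g:[0,1]\to\mathbb R$ and every $\epsilon>0$, there is a function $f$, analytic on $\mathbb R$, such that $\lvert f-g\rvert<\epsilon$ on $[0,1]$ and $f$ is described both by $\mathcal U$ with a quadratic pattern and by $\mathcal U'$ with the pattern $v+2$. The number of segments is finite but depends on $g$ and $\epsilon$.*

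#### Remarks

Derivatives can be matched as well. If $g$ has $r$ continuous derivatives, approximate $g^{(r)}$ by Proposition 4 and integrate $r$ times, using the initial values of $g$ at $0$. This gives a description of length $20+r$ that is within $\epsilon$ of $g$ in every derivative up to order $r$.

The target is encoded in the integer $j$, whose size we do not bound. No fixed number of parameter bits could suffice, since finitely many functions cannot approximate all targets.

### 4.2 The cost in data splitting

The second inversion in $\mathcal U$ is applied to a rapidly oscillating function, and so it creates many segments. The next proposition shows that every universal sequence needs unboundedly many.

**Proposition 5** *Suppose that a description of length $k$, with a constant or quadratic pattern, describes $f$ with $s$ segments. If for some constant $c$ the function $f-c$ takes strictly alternating signs at $n+1$ successive points of $[0,1]$, then*
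$$n\le s\,2^{2(k+2)^2}.$$
*Consequently, for bounded $k$ and $s$ the functions described are nowhere dense in $C[0,1]$. Moreover, for each $\epsilon>0$ there is a 1-Lipschitz function whose approximation within $\epsilon$ requires*
$$s\,2^{2(k+2)^2}\ge\lfloor1/(2\pi\epsilon)\rfloor .$$

Thus, without splitting, the length must grow at least as fast as a constant times $\sqrt{\log(1/\epsilon)}$. At any fixed length, the number of segments must grow at least as fast as a constant times $1/\epsilon$. The example $\cos n\pi x$ shows that the first inequality has the correct dependence on $s$.

### 4.3 Tolerance and the correctness of the solution

The criterion of correctness in [9, Section 4.3] is agreement with the examples to within a relative tolerance. Suppose that the unknown function $g$ is continuous and has no zero on $[0,1]$. Apply Proposition 4 with $\epsilon$ equal to the tolerance times $\min\lvert g\rvert$. One description with sequence $\mathcal U$ then agrees with *all* examples of $g$ on $[0,1]$, so no request for further examples in that interval can reject it.

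Preferring short descriptions and tightening the tolerance does not recover the exact function, even when it is expressible in $\mathcal L$.

**Proposition 6** *Let $g$ be a polynomial of degree $n$ whose $n+1$ coefficients are algebraically independent over $\mathbb Q$. Every description of $g$ with a constant or quadratic pattern has length at least $(n-5)/2$. Hence, if $n\ge46$, then for every $\epsilon>0$ no shortest description with these patterns that is within $\epsilon$ of $g$ on $[0,1]$ describes $g$ itself.*

Almost every coefficient vector satisfies the hypothesis.

#### Remarks

LINUS also requires the *transformed* examples of $g$ to match the pattern before it proposes a solution. These need not be close to the transformed examples of $f$, so its search may never propose $\mathcal U$. Proposition 6 shows that final verification and a preference for short descriptions cannot by themselves guarantee identification.

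## 5 Summary

With quadratic patterns and exact real parameters, twenty transformations suffice to approximate every continuous function on $[0,1]$. The approximating functions are analytic and are determined by their descriptions. The complexity of the target appears in the parameters and in the number of segments, and bounding both length and segments leaves a nowhere dense family.

Two quantitative questions remain open. We have not shown that twenty is the least length of a universal sequence. Nor have we determined how many segments a universal sequence needs for Lipschitz targets, beyond the lower bound of Proposition 5.

## Appendix

**Proposition 1** *(The functions (1) are described by $\mathcal U$ and $\mathcal U'$.)*

PROOF: Write $a=A(x)$ and $\Phi=d+2\lambda x-\lambda x^2/a$. Primes below denote derivatives with respect to $a$. Where $\alpha<a<2$, the definition of $X$ gives $dx/da=\pm\rho(a)$, with
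$$\rho(a)=\frac{e^{-\lambda a+W(a)}}{NZ\sqrt{-q(a)}}.$$
Since $W'=S/q$,
$$\frac{\rho'}{\rho}=-\frac Hq,\qquad\text{where } H=\lambda q+\tfrac12q'-S .$$
At $a=\alpha$ and $a=2$ we have $H=q'/2\ne0$.

Because $S=\kappa\omega\operatorname{Im}a^{2+i\omega}$, we have $S''=\kappa\omega\operatorname{Im}\big((2+i\omega)(1+i\omega)a^{i\omega}\big)$. Thus there are constants $\mu>0$ and $\psi$ such that
$$z:=\lambda H''=2\lambda^2-\mu\sin(\omega\ln a+\psi),\qquad
V:=az'=-\mu\omega\cos(\omega\ln a+\psi).$$

Table 2 lists the result of each step. In steps 8–16 the argument is $-a/\lambda$, so $D$ acts as $-\lambda\,d/da$.

| Step | Rule | Result | Step | Rule | Result |
|---|---|---|---|---|---|
| 1 | $D$ | $(x,\ xe^\Phi-K)$ | 11 | $R$ | $(-a/\lambda,\ q/(\lambda H))$ |
| 2 | $F_{(0,-K)}$ | $(x,\ e^\Phi)$ | 12 | $F_{(-\alpha/\lambda,0)}$ | $(-a/\lambda,\ (2-a)/H)$ |
| 3 | $L$ | $(x,\ \Phi)$ | 13 | $F_{(-2/\lambda,0)}$ | $(-a/\lambda,\ \lambda/H)$ |
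| 4 | $F_{(0,d)}$ | $(x,\ 2\lambda-\lambda x/a)$ | 14 | $R$ | $(-a/\lambda,\ H/\lambda)$ |
| 5 | $F_{(0,2\lambda)}$ | $(x,\ -\lambda/a)$ | 15 | $D$ | $(-a/\lambda,\ -H')$ |
| 6 | $R$ | $(x,\ -a/\lambda)$ | 16 | $D$ | $(-a/\lambda,\ z)$ |
| 7 | $Inv$ | $(-a/\lambda,\ x)$ | 17 | $Inv$ | $(z,\ -a/\lambda)$ |
| 8 | $D$ | $(-a/\lambda,\ \mp\lambda\rho)$ | 18 | $L$ | $(z,\ \ln(a/\lambda))$ |
| 9 | $L$ | $(-a/\lambda,\ \ln(\lambda\rho))$ | 19 | $D$ | $(z,\ 1/V)$ |
| 10 | $D$ | $(-a/\lambda,\ \lambda H/q)$ | 20 | $R$ | $(z,\ V)$ |

Table 2: The transformed examples of $f$

The final pair $(u,v)=(z,V)$ satisfies the quadratic pattern
$$v^2+\omega^2(u-2\lambda^2)^2-\omega^2\mu^2=0 .$$

For $\mathcal U'$, put $\zeta=z-2\lambda^2$, so that $V^2=\omega^2(\mu^2-\zeta^2)$. After step 19, the transformations $L,\ D,\ F_{(2\lambda^2,0)},\ R,\ D,\ D$ keep the argument $z$ and produce in turn
$$-\ln\lvert V\rvert,\qquad \frac{\zeta}{\mu^2-\zeta^2},\qquad\frac1{\mu^2-\zeta^2},\qquad\mu^2-\zeta^2,\qquad-2\zeta,\qquad-2 .$$

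The conditions of Definition 1 hold except where $q(A(x))$, $H(A(x))$ or $V(A(x))$ vanishes. These are analytic functions of $x$, none identically zero, so they have finitely many zeros in $[0,1]$. Where the input to $L$ changes sign between segments, the next step is $D$, so the same differential equation results on every segment.

It remains to check the subscripts of $F$. In steps 2, 4 and 5 they are the current values at $x=0$. In steps 12 and 13 they are the current values at $a=\alpha$ and $a=2$, both of which $A$ attains on $[0,1]$. In $\mathcal U'$, the value $\zeta=0$ is attained because $\omega\ln a$ covers an interval of length $(m+1)j\pi\ge2\pi$. $\square$

**Proposition 2** *(The values $W(p_n)$ can be prescribed approximately.)*

PROOF: On $(\alpha,2)$ we have $S/q=\kappa h\cdot(\cos(\omega\ln a))'$. Integration by parts gives
$$W(p_n)=\kappa h(p_n)\cos(\omega\ln p_n)-\kappa\int_1^{p_n}h'(t)\cos(\omega\ln t)\,dt. \tag{2}$$
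Choose $\kappa$ so that $\kappa h(p_n)\ge\lvert w_n\rvert$ for $1\le n\le N$. The interval $[p_n,1]$ lies inside $(\alpha,2)$. By the Riemann–Lebesgue lemma in the variable $\ln t$, the last term of (2) tends to zero as $j\to\infty$.

The numbers $1,\ \frac12\log_2p_1,\dots,\frac12\log_2p_N$ are linearly independent over $\mathbb Q$. Otherwise there would be integers $e_0,\dots,e_N$, not all zero, with
$$2^{e_0}\prod_{n=1}^N\Big(\frac{n-\tau}{N}\Big)^{e_n}=1 .$$
As $\tau$ is transcendental, this would be an identity of rational functions in $\tau$. That forces $e_1=\dots=e_N=0$, and then $e_0=0$.

Kronecker's theorem [4, Theorem 442] states that if $1,\beta_1,\dots,\beta_N$ are linearly independent over $\mathbb Q$, then $(j\beta_1,\dots,j\beta_N)$ comes arbitrarily close modulo 1 to any given vector, for arbitrarily large integers $j$. Here $\omega\ln p_n=2\pi j\cdot\frac12\log_2p_n$. Hence there are arbitrarily large $j$ for which the first term of (2) is within $\eta/2$ of $w_n$ for all $n$. Take one for which the last term is below $\eta/2$ in absolute value for all $n$. $\square$

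**Proposition 3** *(The weight of the $n$th pulse tends to $2\sqrt{\pi h(p_n)}\,e^{W(p_n)}$.)*

PROOF: Let $C$ denote positive constants independent of $\lambda$, $t$ and $\theta$. On $[0,2\pi]$, the function $a(\theta)-\alpha$ is comparable to $(\theta-\pi)^2$. Therefore $\int_0^{2\pi}e^{-\sigma(a(\theta)-\alpha)}d\theta$ is comparable to $\sigma^{-1/2}$ for $\sigma\ge\frac12$. Since $W$ is bounded on $[\alpha,2]$,
$$C^{-1}\le Z\sqrt\lambda\,e^{\lambda\alpha}\le C. \tag{3}$$

Let $t=X(\theta)$, and choose $l\in\mathbb Z$ with $\lvert\theta-2\pi l\rvert\le\pi$. For $\vartheta$ between $2\pi l$ and $\theta$ we have $a(\vartheta)\ge A(t)$, so
$$e^{-\lambda(a(\vartheta)-\alpha)}\le e^{-\lambda(A(t)-\alpha)/2}\,e^{-\lambda(a(\vartheta)-\alpha)/2}.$$
Integrating over $\vartheta$ and using (3) gives
$$\lvert t-p_l\rvert\le Ce^{-\lambda(A(t)-\alpha)/2}. \tag{4}$$

Completing the square in (1) yields
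$$\varphi(t)=t\,NZ\sqrt\lambda\,\exp\!\Big(\lambda A(t)-\frac{\lambda(A(t)-t)^2}{A(t)}\Big). \tag{5}$$
By (3), (4) and $A\le2$, it follows that for $t\in[0,1]$ with $t\ne p_l$,
$$0\le\varphi(t)\le C\,\lvert t-p_l\rvert^{-2}\,e^{-\lambda(A(t)-t)^2/2}. \tag{6}$$

Fix $\delta>0$ with $\delta<\tau/N$ and $3\delta<p_1-\alpha$. Since $\tau<\frac12$, the interval $U_n=[p_n-\delta,\,p_n+\delta]$ lies inside $((n-1)/N,\,n/N)$.

*Outside the pulses.* Every point of $[0,1]$ outside $U_1\cup\dots\cup U_N$ is at distance at least $\delta$ from all the $p_l$. At such a point, (4) shows that $A(t)\to\alpha$ as $\lambda\to\infty$. By (6), $\varphi$ is bounded on this set independently of $\lambda$, and tends to zero at every $t\ne\alpha$ in it. By dominated convergence, its integral over the set tends to zero.

*Within a pulse.* Substitute $t=X(\theta)$ in (5), and abbreviate $a(\theta)$ and $X(\theta)$ to $a$ and $X$. This gives
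$$\int_{U_n}\varphi(t)\,dt=\int_{X^{-1}(U_n)}\sqrt\lambda\;X\exp\!\Big(W(a)-\frac{\lambda(a-X)^2}{a}\Big)\,d\theta .$$
The domain lies in $\lvert\theta-2\pi n\rvert<\pi$. For large $\lambda$, (4) shows that it contains every $\theta$ in that range with $a\ge\alpha+\delta$.

Where $a<\alpha+\delta$, we have $X-a>p_1-\alpha-2\delta>\delta$. This part contributes at most $C\sqrt\lambda\,e^{-\lambda\delta^2/2}$.

Where $a\ge\alpha+\delta$, (4) gives $\lvert X-p_n\rvert\le Ce^{-\lambda\delta/2}$. Replacing $X$ by $p_n$ changes the exponent by $O(\lambda e^{-\lambda\delta/2})$, and so changes the integrand by a factor $1+o(1)$, uniformly in $\theta$. Each value of $a$ in $[\alpha+\delta,2)$ is taken twice. This part therefore equals
$$(1+o(1))\;2p_n\sqrt\lambda\int_{\alpha+\delta}^2\frac{e^{W(a)}}{\sqrt{-q(a)}}\;e^{-\lambda(a-p_n)^2/a}\,da .$$

The point $p_n$ is interior to the interval of integration. The factor $e^{W}/\sqrt{-q}$ is integrable on that interval and continuous at $p_n$. By Laplace's method, the limit is
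$$2p_n\,\frac{e^{W(p_n)}}{\sqrt{-q(p_n)}}\,\sqrt{\pi p_n}=2\sqrt{\pi h(p_n)}\,e^{W(p_n)}.\qquad\square$$

**Proposition 4** *(The sequences $\mathcal U$ and $\mathcal U'$ are universal on $[0,1]$.)*

PROOF: By Weierstrass's theorem we may assume that $g$ is a polynomial. Choose $K>\max_{[0,1]}\lvert g'\rvert$, then $N\ge4K/\epsilon$, and put $b=g(0)$. The function $G(x)=g(x)+Kx$ is strictly increasing on $[0,1]$, and its increments
$$\gamma_n=G(n/N)-G((n-1)/N)\qquad(1\le n\le N)$$
satisfy $0<\gamma_n<2K/N\le\epsilon/2$.

Apply Proposition 2 with $w_n=\ln\big(\gamma_n/(2\sqrt{\pi h(p_n)})\big)$. Taking $\eta$ small enough, we obtain $\kappa$ and $j$ for which each limit in Proposition 3 is within $\epsilon/(4N)$ of $\gamma_n$. Now take $\lambda$ so large that
$$\Big\lvert\int_{(n-1)/N}^{n/N}\varphi(t)\,dt-\gamma_n\Big\rvert<\frac{\epsilon}{2N}\qquad(1\le n\le N).$$

Then $f(x)+Kx$ differs from $G(x)$ by less than $\epsilon/2$ at each of the points $0,1/N,\dots,1$. Both functions are increasing on $[0,1]$, and $G$ rises by less than $\epsilon/2$ between consecutive points. Hence $\lvert f-g\rvert<\epsilon$ throughout $[0,1]$. Proposition 1 supplies the descriptions. $\square$

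**Proposition 5** *(Length and segments bound the number of oscillations.)*

PROOF: A *Pfaffian chain* on an open interval is a list of analytic functions $\chi_1,\dots,\chi_r$ such that each $d\chi_i/dt$ is a polynomial in $t,\chi_1,\dots,\chi_i$. We use the one-variable case of Khovanskii's theorem [5; 3, Theorem 3.1]. If those polynomials have degree at most $B\ge1$, then a polynomial of degree at most $B$ in $t,\chi_1,\dots,\chi_r$ has at most
$$2^{r(r-1)/2}B(2B)^r$$
simple zeros on the interval.

Fix a segment and use $t=x_k$ as its coordinate. A dot denotes $d/dt$. Working down from $i=k$, we construct a chain in which $x_i,y_i,\dot x_i,\dot y_i$ are polynomials. Let $B$ bound their degrees and those of the polynomials defining the chain.

A constant pattern needs no chain. For a quadratic pattern, put
$$\chi_1=\frac1{2y_k+c_1t+c_2},\qquad \Delta=(c_1t+c_2)^2-4(c_3t^2+c_4t+c_5).$$
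Then $\chi_1^2\Delta=1$, and
$$\dot\chi_1=-\tfrac12\dot\Delta\chi_1^3,\qquad y_k=\tfrac12(\Delta\chi_1-c_1t-c_2),\qquad \dot y_k=-(c_1y_k+2c_3t+c_4)\chi_1 .$$
So we may start with $B=4$ and a chain of length at most one.

To pass from $i$ to $i-1$, there are three cases.

- If $T_i=Inv$, exchange the two coordinates.
- If $T_i=F_{(c,y_c)}$, use $y_{i-1}=(x_i-c)y_i+y_c$ and its derivative.
- If $T_i$ is $R$, $L$ or $D$, append $y_{i-1}$ to the chain. Its derivative is $-y_{i-1}^2\dot y_i$, $\ y_{i-1}\dot y_i$ or $y_i\dot x_i$, respectively.

Each step at most doubles $B$ and adds at most one member to the chain. At $i=0$ we have $r\le k+1$ and $B\le2^{k+2}$. Since $dt/dx\ne0$, for every constant $c'$ the number of simple zeros of $f-c'$ on the segment is at most
$$2^{k(k+1)/2+(k+2)+(k+1)(k+3)}\le2^{2(k+2)^2}.$$

Now suppose that $f-c$ alternates as stated, with $n\ge1$. Then $f$ is non-constant and has finitely many critical points in $[0,1]$. Choose $c'$ so close to $c$ that the alternation persists, avoiding the values of $f$ at critical points and at points outside the segments. Then $f-c'$ has at least $n$ simple zeros in the segments. This proves the inequality.

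For each $n$, the continuous functions that alternate strictly about some level at $n+1$ points form an open set. The set is also dense, since any continuous function can be perturbed slightly to oscillate on a short interval. For $n>s\,2^{2(k+2)^2}$ it contains no function described with length at most $k$ and at most $s$ segments. These functions are therefore nowhere dense.

Finally, let $n=\lfloor1/(2\pi\epsilon)\rfloor$. The function $2\epsilon\cos n\pi x$ is 1-Lipschitz, and every function within $\epsilon$ of it alternates in sign at $n+1$ points. $\square$

**Proposition 6** *(Polynomials with independent coefficients have no short exact description.)*

PROOF: We count parameters, as in the classical lower bounds for polynomial evaluation [6, Section 4.6.4]. Choose a rational point $x^*$ in a segment, let $t^*=x_k(x^*)$, and form the chain from the preceding proof. Let $E$ be the field generated over $\mathbb Q$ by $t^*$, the pattern coefficients, the subscripts of $F$, and the values of the chain members at $t^*$.

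The pattern and $t^*$ contribute at most six generators. For a quadratic pattern, $\chi_1(t^*)$ is algebraic over these, because $\chi_1^2\Delta=1$. Each transformation contributes at most two more. Thus $E$ has transcendence degree at most $2k+6$.

Every derivative of $x_0$ and $y_0$ with respect to $t$ is a polynomial over $E$ in $t$ and the chain, so its value at $t^*$ lies in $E$. Since $\dot x_0(t^*)\ne0$, the chain rule puts $g(x^*)$ and all derivatives of $g$ at $x^*$ in $E$. As $x^*$ is rational, the coefficients of $g$ lie in $E$. Hence $n+1\le2k+6$.

For $n\ge46$ this gives $k>20$, whereas Proposition 4 provides a description of length 20 within every $\epsilon>0$. $\square$
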